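\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\VAR}{{\mathbb V}{\rm ar}\,}
\newcommand{\COV}{{\mathbb C}{\rm ov}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cF}{{\mathscr F}}
\newcommand{\cC}{{\mathscr C}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3mm}}

\title{Attainable distributions and sharp variability bounds for\\
Markov-modulated infinite-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper asks what can be said about the stationary number of jobs in a
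Markov-modulated M/M/$\infty$ queue when the loads $\lambda_i/\mu_i$ are known,
but the service rates and switching rates are arbitrary. The main results
concern the model in which service times are drawn upon arrival. Given the
stationary distribution of the load, and allowing any finite number of
background states, we identify the closure of the set of possible distributions.
If all states have the same load $\varrho$, it consists of the Poisson mixtures
whose mixing distribution has mean $\varrho$ and is `new better than used in
expectation'; the most variable of these is the geometric distribution. For $d$
states with equal loads we find the worst case for every convex function of the
Poisson parameter. In particular, the variance of the number of jobs has
supremum $\varrho+v_d\varrho^2$, where $v_1=0$ and $v_d=(1+v_{d-1})^2/4$. For
equal loads and unrestricted $d$, the covariance at any given positive lag has
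infimum $-\varrho^2/2$.
\end{abstract}

\section{Introduction}
We consider an infinite-server queue whose arrival rate $\lambda_i$ and service
rate $\mu_i$ depend on the state $i$ of a finite irreducible Markov chain $J$,
the {\it background process}. If $J$ were frozen in state $i$, the stationary
number of jobs $M$ would be Poisson with mean $\varrho_i:=\lambda_i/\mu_i$, the
{\it load} of that state. Without modulation, then, the load is all one needs to
know. Our question is how much the loads still say about $M$ when $J$ moves.

\vb

Early work on this queue gave recursions for the moments \cite{OP} and showed
that $M$ is Poisson with a random parameter $X$ \cite{DAURIA}; see also
\cite{BKMT,PAL}. Later work mostly fixes a system and scales its arrival and
transition rates. This has produced central limit theorems \cite{PEIS}, their
functional versions \cite{ABMTT,FCLT,NETW}, and large deviations results
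\cite{REFINED,LDP}. As in Blom, De Turck and Mandjes \cite{FCLT}, we treat two
departure mechanisms.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, all jobs present at time $t$ leave at rate
$\mu_{J(t)}$.
\item[$\circ$] In Model {\sc ii}, a job arriving at time $s$ keeps the rate
$\mu_{J(s)}$ until it leaves.
\end{itemize}
The variances and covariances found in \cite{FCLT} scale in the same way for the
two models. One of the numerical examples there, however, points to a
difference. It has ${\bs\lambda}=(20,10)$ and ${\bs\mu}=(2,1)$, so that both
loads equal $10$. Call a system {\it balanced} if all loads have a common value
$\varrho$. A balanced Model {\sc i} system has $X=\varrho$, and $M$ is exactly
Poisson. In Model {\sc ii} this fails, because long jobs from an earlier state
can still be present when short jobs have filled the system. The known upper
bound on $X$, see \cite[Eqn.\ (3)]{REFINED}, is
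$\int_0^\infty\max_i\lambda_ie^{-\mu_is}\,\dd s$. For a balanced system with $d$
states this can be arbitrarily close to $d\varrho$, so that it gives no control
as $d$ grows.

\vb

We determine the exact size of this effect. No restriction is placed on the
service rates or the transition rates, and the extreme cases are in general
approached rather than reached. Our results for Model {\sc ii} are of three
kinds.
\begin{itemize}
\item[(i)] For a given distribution of $\varrho_{J(0)}$, and with $d$
unrestricted, we characterize all weak limits of distributions of $X$
(Theorem~\ref{thmII}). In the balanced case these are the distributions with mean
$\varrho$ that are {\it new better than used in expectation} ({\sc nbue}), that
is, $\E(X-x)^+\le\varrho\,\PP(X>x)$ for all $x\ge0$. Hence $M$ lies between the
Poisson and the geometric distribution in convex order, and neither bound can be
improved.
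\item[(ii)] For balanced systems with $d$ states we compute the supremum of
$\E\Phi(X)$ for every convex $\Phi$ (Theorem~\ref{thmd}). The result extends to
unequal loads if $\Phi$ is nondecreasing, the order of the arrival rates is
prescribed, and the highest arrival rate goes with the highest load. For
$\Phi(a)=(a-x)^+$ no condition on the order is needed
(Corollary~\ref{corhinge}).
\item[(iii)] For balanced systems with $d$ unrestricted, and any lag $u>0$, we
show that the closure of the set of pairs $(\VAR X,\COV(X(0),X(u)))$ is an
explicit quadrilateral. The infimum of $\COV(M(0),M(u))$ is $-\varrho^2/2$
(Theorem~\ref{thmcov}).
\end{itemize}
We are not aware of earlier results of this type. Ross's conjectures, on which
see \cite{LESKELA,SHMALO}, also concern the effect of modulation on congestion,
but they deal with modulated arrivals to a single server.

\vb

The proofs rest on a link with martingale theory. When the time scales are widely
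separated, $X$ approaches a sum of conditional expectations along a filtration,
and every such sum (on a finite probability space, in the sense of Section 2) can
be produced in this way. Much is known about these sums. They obey the convexity
inequality of Burkholder, Davis and Gundy \cite{BDG}, and our inequality
(\ref{exc}) is the counterpart of the one by which Garsia \cite{GARSIA} proved
it. The total hazard of a random time is at most as variable as an exponential
variable (Pemantle \cite{PEMANTLE}), and the filtration generated by the time
itself is extremal (Kallenberg \cite{KALLENBERG}); a similar filtration appears
in Dubins and Gilat \cite{DG}. Sharp maximal inequalities for martingales with
finitely many steps, which are dual to bounds on such sums, are due to Dubins and
Pitman \cite{DP}, Hill and Kertz \cite{HK}, and Cox \cite{COX}, and we borrow the
use of dynamic programming from this literature. These results do not apply to
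the queue directly, since a general system comes with no such filtration. The
main step towards (ii) is a pathwise argument which shows that overlapping time
scales are never worse than separated ones.

Section 2 sets up the notation and the link just described. Sections 3 and 4
characterize the attainable distributions for Models {\sc i} and {\sc ii}.
Section 5 treats a fixed number of states, Section 6 the covariance, and Section
7 gives numerical values. Three constructions are verified in the appendices.

\section{Notation, preliminaries}
A {\it system} consists of an irreducible transition rate matrix $Q$ on a finite
set of $d$ states, together with rates $\lambda_i>0$ and $\mu_i>0$. The
background process $(J(t))_{t\in{\mathbb R}}$ is stationary, with marginal
distribution ${\bs\pi}$. We put $R:=\varrho_{J(0)}$, and call the distribution of
$R$ the {\it load profile}; it can be any distribution on $(0,\infty)$ with
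finite support. The smallest and largest loads are $\varrho_-$ and $\varrho_+$,
and $\mu_-$ and $\mu_+$ are defined likewise. We write $z^+:=\max\{z,0\}$,
$z^-:=\max\{-z,0\}$ and $a\wedge b:=\min\{a,b\}$.

Given $J$, the stationary number of jobs $M(t)$ is Poisson with mean $X(t)$,
where in Models {\sc i} and {\sc ii}, respectively,
\begin{equation}\label{defX}
X(t)=\int_{-\infty}^t\lambda_{J(s)}e^{-\int_s^t\mu_{J(r)}\dd r}\,\dd s
\qquad\mbox{and}\qquad
X(t)=\int_{-\infty}^t\lambda_{J(s)}e^{-\mu_{J(s)}(t-s)}\,\dd s;
\end{equation}
see \cite{DAURIA,PEIS}. We abbreviate $M:=M(0)$ and $X:=X(0)$. In Model {\sc ii}
we have $\E X=\E R$ and $X\le\sum_i\varrho_i$. Moreover, the law of total
covariance gives, as in \cite[Section 4]{FCLT}, for $u\ge0$,
\begin{equation}\label{totcov}
\COV(M(0),M(u))=\sum_{i}\pi_i\varrho_ie^{-\mu_iu}+\COV(X(0),X(u)).
\end{equation}

Fix a model and a load profile. A probability distribution on $[0,\infty)$ is
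{\it attainable} if it is a weak limit of distributions of $X$ in systems with
that profile. The weak limits of distributions of $M$ are precisely the Poisson
mixtures of the attainable distributions, because tightness of a family of
Poisson mixtures forces tightness of the mixing distributions. It therefore
suffices to study $X$.

We write $X\le_{\rm cx}X'$ if $\E\Phi(X)\le\E\Phi(X')$ for all convex $\Phi$. The
nonincreasing function on $(0,1)$ that has the distribution of $X$ under Lebesgue
measure is denoted by $X^*$. We use three standard facts
\cite[Chapters 3 and 8]{SS}. For variables with the same finite mean,
$X\le_{\rm cx}X'$ holds if and only if $\E(X-x)^+\le\E(X'-x)^+$ for all $x$. It
also holds if and only if $\int_0^pX^*\le\int_0^p(X')^*$ for all $p\in(0,1)$.
Finally, the convex order passes from mixing distributions to the corresponding
Poisson mixtures.

\vb

All our extremal Model {\sc ii} systems come from one construction. A
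{\it scheme} consists of a finite set $\Omega$ with a strictly positive
probability vector ${\bs\pi}$, $\sigma$-algebras $\cF_1\subseteq\cdots\subseteq
\cF_n$ on $\Omega$, and functions $R:\Omega\to(0,\infty)$ and
$\tau:\Omega\to\{1,\ldots,n\}$. Here $\tau$ need not be a stopping time. The
{\it sum} of the scheme is
\begin{equation}\label{defY}
Y:=\sum_{k=1}^n\E\left(R\,1\{\tau=k\}\,|\,\cF_k\right).
\end{equation}
Let $E_k$ be the stochastic matrix of the operator $\E(\cdot\,|\,\cF_k)$, and
$E_0:={\bs1}{\bs\pi}^{\rm T}$. For $L>1$, define a system on $\Omega$ by
\begin{equation}\label{sep}
Q:=\sum_{k=0}^nL^{2k+1}(E_k-I),\qquad\mu_i:=L^{2\tau(i)},\qquad
\lambda_i:=R(i)\,\mu_i.
\end{equation}
In words, at rate $L^{2k+1}$ the state is resampled with the information in
$\cF_k$ kept fixed. During the life of a job with service rate $L^{2k}$, this
information hardly changes, while everything else is averaged out. Appendix A
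makes this precise, with the following outcome.

\begin{prop}\label{propsep}
The matrix $Q$ in \eqref{sep} is irreducible and reversible with respect to
${\bs\pi}$, and the load profile is the distribution of $R$. In Model {\sc ii},
$\E\,(X(0)-Y(J(0)))^2\to0$ as $L\to\infty$.
\end{prop}

\section{Attainable distributions for Model {\sc i}}
We begin with Model {\sc i}, which serves as a point of comparison. Writing
$\lambda_i=\varrho_i\mu_i$ in (\ref{defX}) exhibits $X$ as a weighted average of
past loads, so that $\varrho_-\le X\le\varrho_+$. We show that this is the only
constraint.

We may assume $\varrho_-<\varrho_+$, and it suffices to attain the distribution
of a variable $Z$ with finitely many values, all in $(\varrho_-,\varrho_+)$. Take
as states the pairs $i=(z,r)$ of values of $Z$ and $R$, with the product
distribution ${\bs\pi}$. For each $z$ the difference $r-z$ takes both signs.
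Hence there are $\mu_{(z,r)}>0$ such that $f_{(z,r)}:=\mu_{(z,r)}(r-z)$ satisfies
$E_1f=0$, where $E_1$ is the conditional expectation given the first coordinate.
Put $\lambda_{(z,r)}:=r\mu_{(z,r)}$ and
\[Q:=L(E_1-I)+L^{-1}(E_0-I),\]
which is irreducible with invariant distribution ${\bs\pi}$. The pair $(X,J)$ is
a stationary Markov process, and in state $i=(z,r)$ the first component has drift
$f_i-\mu_i(x-z)$. Apply its generator to $V(x,i):=(x-z)^2+2(x-z)f_i/L$. Uniformly
in $x\in[\varrho_-,\varrho_+]$, the result is
\[2(x-z)\left(f_i-\mu_i(x-z)\right)-2(x-z)f_i+O(1/L)=-2\mu_i(x-z)^2+O(1/L).\]
This expression has stationary mean zero, and the $\mu_i$ do not depend on $L$.
So the difference between $X$ and the first coordinate of $J(0)$ tends to zero in
mean square. We have proved the following.

\begin{theorem}\label{thmI}
Consider Model {\sc i} with a given load profile. A distribution is attainable if
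and only if it is concentrated on $[\varrho_-,\varrho_+]$.
\end{theorem}

\section{Attainable distributions for Model {\sc ii}}
In Model {\sc ii} the profile does not bound the support of $X$. It fixes the
mean, and it limits the mean excess over each level. With
$\ell(p):=\int_0^pR^*(w)\,\dd w$, the relevant conditions are
\begin{equation}\label{cond}
\E X=\E R,\qquad\mbox{and}\qquad
\E(X-x)^+\le\ell\left(\PP(X>x)\right)\quad\mbox{for all }x\ge0.
\end{equation}
The first part of this section shows that they are necessary and sufficient. The
second part finds their most variable solution.

\subsection{Characterization}
$\rhd$\: {\it Necessity.} We argue excursion by excursion, in the manner of
Riesz's proof of the Hardy--Littlewood maximal inequality \cite{RIESZ}. In any
system $X(\cdot)$ is continuous, and for $a\le t$,
\begin{equation}\label{oldnew}
X(t)\le e^{-\mu_-(t-a)}X(a)+\int_a^t\lambda_{J(s)}e^{-\mu_{J(s)}(t-s)}\,\dd s.
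\end{equation}
By Fubini's theorem, the integral of the last term over $t\in(a,b)$ is at most
$\int_a^b\varrho_{J(s)}\,\dd s$. Fix $x\ge0$ and $T>0$, and let $(a,b)$ be a
component of the open set $\{t\in(0,T):X(t)>x\}$. If $a>0$, then $X(a)=x$, and
(\ref{oldnew}) yields
\[\int_a^b(X(t)-x)\,\dd t\le\int_a^b\varrho_{J(s)}\,\dd s.\]
If $a=0$, the same holds with $X(0)/\mu_-$ added on the right. Sum over the
components, take expectations, divide by $T$, and let $T\to\infty$. This gives
\begin{equation}\label{exc}
\E(X-x)^+\le\E\left(R\,1\{X>x\}\right).
\end{equation}
As $\ell(p)$ bounds the integral of $R$ over any event of probability $p$, every
system satisfies (\ref{cond}).

To pass to weak limits, integrate (\ref{exc}) over $x\ge0$, which gives
$\E X^2\le2\,\E(RX)\le2\varrho_+\E R$. The variables $X$ belonging to one profile
are thus uniformly integrable. A weak limit therefore has mean $\E R$, and
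satisfies the inequality in (\ref{cond}) at its continuity points. Both sides are
right-continuous in $x$, so the inequality holds for all $x\ge0$.

\vb

\noindent$\rhd$\: {\it Sufficiency.} Now let $X\ge0$ be any random variable
satisfying (\ref{cond}). Realize $X$ and $R$ as $X^*(U)$ and $R^*(U)$, with $U$
uniform on $(0,1)$. For this coupling (\ref{cond}) implies (\ref{exc}). Let
$\tilde\PP$ have density $R/\E R$ with respect to $\PP$. Dividing (\ref{exc}) by
$\E R=\E X$, we obtain
\[\tilde\PP(X>x)\ge\int_x^\infty\frac{\PP(X>y)}{\E X}\,\dd y,\qquad x\ge0.\]
So under $\tilde\PP$ the variable $X$ stochastically dominates the distribution
with density $\PP(X>y)/\E X$. By quantile coupling there is a variable $\xi$, a
function of $X$ and an independent uniform variable, that has this density under
$\tilde\PP$ and satisfies $0<\xi\le X$ almost surely. Since $R>0$, the measures
$\PP$ and $\tilde\PP$ have the same null sets. In terms of $\PP$, for Borel sets
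$B\subseteq(0,\infty)$,
\begin{equation}\label{xi}
\E\left(R\,1\{\xi\in B\}\right)=\int_B\PP(X>y)\,\dd y.
\end{equation}

For $\delta>0$ and $n\in{\mathbb N}$, put $K:=\lceil X/\delta\rceil\wedge n$ and
$\tau:=\lceil\xi/\delta\rceil\wedge n$, so that $1\le\tau\le K$. Let $\Omega$ be
the set of values that $(K,\tau,R)$ takes with positive probability, and let
$\cF_k:=\sigma(K\wedge k)$. This is a scheme with the prescribed profile. The
event $\{K\ge k\}=\{X>(k-1)\delta\}$ contains $\{\tau=k\}$, and is either null or
an atom of $\cF_k$. With $0/0:=0$, the sum of the scheme is therefore
\[Y=\sum_{k=1}^nb_k\,1\{K\ge k\},\qquad\mbox{where}\quad
b_k:=\frac{\E(R\,1\{\tau=k\})}{\PP(X>(k-1)\delta)}.\]
By (\ref{xi}) we have $b_k\le\delta$ for $k<n$, so the first $n-1$ terms add up
to at most $\delta K\le X+\delta$. Again by (\ref{xi}), the last term has mean
$\E(X-(n-1)\delta)^+$. Since $\E Y=\E R=\E X$, it follows that
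\[\E|Y-X|=2\,\E(Y-X)^+\le2\delta+2\,\E(X-(n-1)\delta)^+.\]
The distribution of $Y$ is attainable by Proposition \ref{propsep}. Letting
$n\to\infty$ and then $\delta\downarrow0$ shows that the distribution of $X$ is
attainable too. This completes the proof of our first main result.

\begin{theorem}\label{thmII}
Consider Model {\sc ii} with a given load profile. The distribution of a random
variable $X\ge0$ is attainable if and only if \eqref{cond} holds, and reversible
background processes suffice. In the balanced case the attainable distributions
are exactly the {\sc nbue} distributions with mean $\varrho$.
\end{theorem}

\subsection{The most variable distribution}
The function $x^\dagger(p):=\int_p^1R^*(w)w^{-1}\,\dd w$ decreases continuously
and strictly from $\infty$ to $0$ on $(0,1]$. Fubini's theorem gives
$\int_0^px^\dagger(w)\,\dd w=\ell(p)+p\,x^\dagger(p)$. Hence
$X^\dagger:=x^\dagger(U)$ satisfies (\ref{cond}), with equality at every level.

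Let $X$ have any attainable distribution, and put $G(p):=\int_0^pX^*(w)\,\dd w$.
As $\PP(X>X^*(p))\le p$, we have $G(p)-pX^*(p)=\E(X-X^*(p))^+\le\ell(p)$.
Integrating the derivative of $G(w)/w$ over $(p,1)$, we find
\[\frac{G(p)}{p}=\E R+\int_p^1\frac{G(w)-wX^*(w)}{w^2}\,\dd w\le
\E R+\int_p^1\frac{\ell(w)}{w^2}\,\dd w,\]
with equality for $X^\dagger$. Thus $X\le_{\rm cx}X^\dagger$. In the balanced
case $X^\dagger=\varrho\log(1/U)$ is exponential, and this is a classical
property of {\sc nbue} distributions. At the other end, the constant $\E R$ also
satisfies (\ref{cond}).

\begin{corollary}\label{corcx}
Consider Model {\sc ii} with a given load profile. Every system satisfies
$\E R\le_{\rm cx}X\le_{\rm cx}X^\dagger$, and both bounds are attainable. In the
balanced case, the sharp upper bound on $M$ in convex order is the geometric
distribution with weights $\varrho^m/(1+\varrho)^{m+1}$, $m\ge0$.
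\end{corollary}

\begin{remark}
The attainable set is unchanged if jobs arriving in state $i$ may have a general
service time $B_i$ with finite mean, as in \cite{BKMT}, and
$\varrho_i:=\lambda_i\E B_i$. Indeed, $X(\cdot)$ is still continuous, and the
contribution of arrivals before time $a$ still decreases in $t$. The proof of
(\ref{exc}) then goes through with $X(0)/\mu_-$ replaced by
$\sum_i\lambda_i\int_0^T\E(B_i-t)^+\dd t=o(T)$.
\end{remark}

\section{Sharp bounds for Model {\sc ii} with $d$ states}
The distribution of $X^\dagger$ has unbounded support, so approaching it requires
more and more states. In this section $d$ and the loads
$\varrho_1,\ldots,\varrho_d$ are fixed, while ${\bs\pi}$ is free. We first derive
a bound for a general convex function, and then evaluate it in specific cases.

\subsection{General convex functions}
Label the states so that $\lambda_1\le\cdots\le\lambda_d$. Let
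$\Phi:{\mathbb R}\to{\mathbb R}$ be convex, and nondecreasing on $[0,\infty)$,
with right derivative $\Phi'$. For ${\bs h}\in[0,1]^d$ and $k=0,\ldots,d$ put
\begin{equation}\label{defap}
a_k:=\sum_{j\le k}\varrho_jh_j,\qquad p_k:=\prod_{j\le k}(1-h_j),
\end{equation}
and define
\[W({\bs h}):=\Phi(0)+\sum_{k=1}^dp_{k-1}\left(\Phi(a_k)-\Phi(a_{k-1})\right)
+p_d\,\varrho_+\Phi'(a_d).\]
Our goal is to show that $\E\Phi(X)\le\sup_{\bs h}W({\bs h})$.

The supremum can be computed backwards. For $a\ge0$ let
$\psi_d(a):=\varrho_+\Phi'(a)$ and
\begin{equation}\label{dp}
\psi_{k-1}(a):=\sup_{h\in[0,1]}\left\{\Phi(a+\varrho_kh)-\Phi(a)+
(1-h)\,\psi_k(a+\varrho_kh)\right\},\qquad k=d,\ldots,1.
\end{equation}
Then $\sup_{\bs h}W({\bs h})=\Phi(0)+\psi_0(0)$. By induction each $\psi_k$ is
finite and nondecreasing, and the choice $h=0$ shows that
$\psi_k\ge\varrho_+\Phi'$.

Next we split $X$ according to the state in which jobs arrived. Define
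\[U_k(t):=\int_{-\infty}^t\mu_ke^{-\mu_k(t-s)}1\{J(s)=k\}\,\dd s\in[0,1],\qquad
A_k(t):=\sum_{j\le k}\varrho_jU_j(t),\]
so that $A_0=0$ and $A_d=X$. The process $A_k$ is stationary and Lipschitz, with
right derivative
\[\dot A_k(t)=\sum_{j\le k}\lambda_j\left(1\{J(t)=j\}-U_j(t)\right).\]
For continuously differentiable $\Psi$, stationarity gives
$\E(\Psi'(A_k(0))\dot A_k(0))=\E\Psi(A_k(1))-\E\Psi(A_k(0))=0$. From now on all
processes are evaluated at time $0$. As $\Psi$ was arbitrary,
\begin{equation}\label{zerodrift}
\E(\dot A_k\,|\,A_k)=0.
\end{equation}

The argument uses the following modification of the indicator of $\{J\ge k\}$:
\[z_k:=1\{J\ge k\}+\frac{\dot A_{k-1}}{\lambda_k}\quad(k=1,\ldots,d),\qquad
z_{d+1}:=0.\]
We have $z_1=1$. The ordering of the arrival rates gives
$\dot A_{k-1}\le\lambda_k1\{J<k\}$, and hence $z_k\le1$. Also,
\begin{equation}\label{zU}
z_k-U_k=1\{J>k\}+\frac{\dot A_k}{\lambda_k}.
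\end{equation}
For $k<d$, therefore, $z_{k+1}$ is a convex combination of $z_k-U_k$ (with weight
$\lambda_k/\lambda_{k+1}$) and $1\{J>k\}$. Consequently, for $k=1,\ldots,d$,
\begin{equation}\label{neg}
z_{k+1}^-\le(U_k-z_k)^+.
\end{equation}
With $y_k:=\psi_k(A_k)$, consider the differences
\[D_k:=\big(\Phi(A_{k-1})+z_ky_{k-1}\big)-\big(\Phi(A_k)+(z_k-U_k)\,y_k\big).\]
By (\ref{zerodrift}) and (\ref{zU}),
$\E((z_k-U_k)y_k)=\E(1\{J>k\}y_k)=\E(z_{k+1}y_k)$. The means of the $D_k$ thus
telescope:
\begin{equation}\label{tele}
\sum_{k=1}^d\E D_k=\Phi(0)+\psi_0(0)-\E\Phi(X).
\end{equation}

We claim that $\sum_kD_k\ge0$ on every sample path. Write
\[D_k=s_k-z_k(y_k-y_{k-1}),\qquad\mbox{where}\quad
s_k:=U_ky_k-\Phi(A_k)+\Phi(A_{k-1}),\]
and put $e_k:=y_k-\varrho_+\Phi'(A_k)\ge0$. Then
\begin{equation}\label{three}
s_k\ge U_ke_k,\qquad y_k-y_{k-1}\le s_k,\qquad y_k-y_{k-1}\ge e_k-e_{k-1}.
\end{equation}
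The first inequality holds because
$\Phi(A_k)-\Phi(A_{k-1})\le\varrho_kU_k\Phi'(A_k)\le\varrho_+U_k\Phi'(A_k)$. The
second is (\ref{dp}) with $a=A_{k-1}$ and $h=U_k$. The third holds because
$\Phi'$ is nondecreasing. We distinguish two cases.
\begin{itemize}
\item[$\circ$] If $0\le z_k\le1$, the first two inequalities in (\ref{three}) and
$U_k\le1$ give
\[D_k\ge(1-z_k)s_k\ge(1-z_k)U_ke_k\ge(U_k-z_k)^+e_k.\]
\item[$\circ$] If $z_k<0$, the first and the third give
\[D_k\ge U_ke_k-z_k(e_k-e_{k-1})=(U_k-z_k)^+e_k-z_k^-e_{k-1}.\]
\end{itemize}
In both cases (\ref{neg}) yields $D_k\ge z_{k+1}^-e_k-z_k^-e_{k-1}$. So a loss at
step $k$ is always covered by a gain at step $k-1$. Since $z_1^-=z_{d+1}^-=0$,
the claim follows by summation. In view of (\ref{tele}), we have reached our goal.

\begin{prop}\label{propd}
Consider Model {\sc ii} with $\lambda_1\le\cdots\le\lambda_d$. If
$\Phi:{\mathbb R}\to{\mathbb R}$ is convex, and nondecreasing on $[0,\infty)$,
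then $\E\Phi(X)\le\sup_{{\bs h}\in[0,1]^d}W({\bs h})$.
\end{prop}

Suppose now that $\varrho_d=\varrho_+$. By convexity,
$\Phi(a_d)+(1-h_d)\varrho_d\Phi'(a_d)\le\Phi(a_{d-1}+\varrho_d)$, so that $W$ is
maximized by taking $h_d=1$. For such ${\bs h}$, summation by parts gives
$W({\bs h})=\sum_ip_{i-1}h_i\Phi(a_i)$.

This value can be approached. Let $h_1,\ldots,h_{d-1}\in(0,1)$ and $h_d=1$, and
consider the scheme
\begin{equation}\label{hazard}
\Omega=\{1,\ldots,d\},\quad\pi_i=p_{i-1}h_i,\quad R(i)=\varrho_i,\quad\tau(i)=i,
\quad\cF_k=\sigma(\tau\wedge k).
\end{equation}
Here $\E(R\,1\{\tau=k\}\,|\,\cF_k)=\varrho_kh_k1\{\tau\ge k\}$, so that
$Y(i)=a_i$. The system (\ref{sep}) has $d$ states, and its arrival rates
$\varrho_iL^{2i}$ increase in $i$ once $L$ is large. As $X\le\sum_i\varrho_i$,
Proposition \ref{propsep} gives $\E\Phi(X)\to W({\bs h})$. Boundary values of
$h_1,\ldots,h_{d-1}$ are covered by continuity.

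If the system is balanced, the order of the arrival rates is only a matter of
labeling. In that case, moreover, both $\E X$ and $\sum_ip_{i-1}h_ia_i$ equal
$\varrho$. Any convex $\Phi$ can then be replaced by $\Phi(a)-\Phi'(0)a$, which
is nondecreasing on $[0,\infty)$. We arrive at our second main result.

\begin{theorem}\label{thmd}
Consider Model {\sc ii} with $d$ states and given loads, where
$\varrho_d=\varrho_+$. Let $\Phi:{\mathbb R}\to{\mathbb R}$ be convex, and
nondecreasing on $[0,\infty)$. Over all such systems with
$\lambda_1\le\cdots\le\lambda_d$, and in the notation \eqref{defap},
\[\sup\E\Phi(X)=\max_{{\bs h}\in[0,1]^d,\ h_d=1}\ \sum_{i=1}^dp_{i-1}h_i\,\Phi(a_i).\]
If all loads are equal, this holds for every convex
$\Phi:{\mathbb R}\to{\mathbb R}$, with the supremum taken over all $d$-state
systems with that load.
\end{theorem}

When $\varrho_d<\varrho_+$, Proposition \ref{propd} remains an upper bound, but
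we do not claim that it is sharp for general $\Phi$.

\subsection{Specific performance measures}
$\rhd$\: We first take $\Phi(a)=(a-x)^+$ with $0\le x\le\sum_i\varrho_i$, and
arbitrary loads. If $a_d<x$, then $W({\bs h})=0$. Otherwise, let $m\ge1$ be the
first index with $a_m\ge x$, and put
\[\tilde{\bs h}:=\left(h_1,\ldots,h_{m-1},(x-a_{m-1})/\varrho_m,0,\ldots,0\right)
\in[0,1]^d,\qquad\tilde p:=\prod_i(1-\tilde h_i),\]
so that $\sum_i\varrho_i\tilde h_i=x$. In the sum defining $W({\bs h})$, the
terms with $k<m$ vanish, the $m$-th term equals $\varrho_m(\tilde p-p_m)$, and
the $k$-th term equals $\varrho_k(p_{k-1}-p_k)$ for $k>m$. Bounding every load by
$\varrho_+$ gives $W({\bs h})\le\varrho_+\tilde p$. Maximizing over
$\tilde{\bs h}$, we obtain a bound that does not depend on the labeling.

Conversely, relabel so that $\varrho_d=\varrho_+$, and take any
$\tilde{\bs h}\in[0,1]^d$ with $\sum_i\varrho_i\tilde h_i=x$. For
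${\bs h}:=(\tilde h_1,\ldots,\tilde h_{d-1},1)$, the last term of the sum in
Theorem \ref{thmd} is $p_{d-1}\varrho_d(1-\tilde h_d)=\varrho_+\tilde p$. So the
bound is sharp. For equal loads the product is largest when all $\tilde h_i$ are
equal.

\begin{corollary}\label{corhinge}
Over all Model {\sc ii} systems with $d$ states and loads
$\varrho_1,\ldots,\varrho_d$, for $0\le x\le\sum_i\varrho_i$,
\[\sup\E(X-x)^+=\varrho_+\max\Big\{\prod_{i=1}^d(1-h_i)\ :\ {\bs h}\in[0,1]^d,\
\sum_{i=1}^d\varrho_ih_i=x\Big\}.\]
In the balanced case this equals $\varrho\,(1-x/(d\varrho))^d$. For $d\ge2$, the
least upper bound on $X$ in convex order is then $d\varrho$ times a
${\rm Beta}(1,d-1)$ variable.
\end{corollary}

\noindent$\rhd$\: We next consider $\VAR M=\varrho+\VAR X$ and
$\PP(M=0)=\E e^{-X}$ in the balanced case. The distributions over which Theorem
\ref{thmd} maximizes are those of $\varrho H_d$, where $H_1=1$ and
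$H_d=h+BH_{d-1}$. Here $h\in[0,1]$ can be chosen anew at each step, and $B$ is
Bernoulli with mean $1-h$, independent of $H_{d-1}$. As $\E H_{d-1}=1$,
\[\VAR H_d=(1-h)(1+\VAR H_{d-1})-(1-h)^2,\qquad
\E e^{-\varrho H_d}=e^{-\varrho h}\left(h+(1-h)\,\E e^{-\varrho H_{d-1}}\right).\]
The first expression is largest at $1-h=(1+\VAR H_{d-1})/2$. The maxima $v_d$ and
$g_d$ of the two quantities thus obey
\begin{equation}\label{rec}
v_1=0,\quad v_d=\frac{(1+v_{d-1})^2}{4};\qquad\quad
g_1=e^{-\varrho},\quad g_d=\max_{h\in[0,1]}e^{-\varrho h}\left(h+(1-h)g_{d-1}\right).
\end{equation}
The identity $(1-v_d)^{-1}-(1-v_{d-1})^{-1}=(3+v_{d-1})^{-1}$ shows that
$v_d\uparrow1$, and then that $1-v_d\sim4/d$.

\begin{corollary}\label{corvar}
Over all balanced Model {\sc ii} systems with $d$ states and load $\varrho$,
\[\sup\VAR M=\varrho+v_d\varrho^2,\qquad\sup\PP(M=0)=g_d,\]
with $v_d$ and $g_d$ given by \eqref{rec}. As $d\to\infty$, $1-v_d\sim4/d$.
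\end{corollary}

\section{Variance and covariance for Model {\sc ii}}
We now look at two time epochs. The system is balanced with load $\varrho$, the
number of states is free, and the lag $u>0$ is fixed. In Model {\sc i} the
covariance of $M(0)$ and $M(u)$ would be
$\varrho\,\E\exp(-\int_0^u\mu_{J(s)}\dd s)$, which lies in $(0,\varrho)$. For
Model {\sc ii} we determine the possible values of
\[v:=\varrho^{-2}\,\VAR X,\qquad c:=\varrho^{-2}\,\COV(X(0),X(u)).\]

\noindent$\rhd$\: {\it Constraints.} The Cauchy--Schwarz inequality and Corollary
\ref{corvar} give $|c|\le v\le1$. There is one further constraint. For a function
$a(\cdot)$ with finitely many values, all positive, define
\[X_a(t):=\int_0^\infty a(t-s)\,e^{-a(t-s)s}\,\dd s.\]
Let $a(\cdot)$ and $b(\cdot)$ be jointly stationary processes of this kind, so
that $\E X_a=\E X_b=1$. Write $X_a(0)X_b(0)$ as a double integral over $(s,s')$.
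On the region where $s=s'+r$ with $r>0$, the pair $(a(-s),b(-s'))$ is distributed
as $(a(0),b(r))$, and we can integrate out $s'$. Treating the other region
symmetrically, we find
\begin{equation}\label{kappa}
\E(X_aX_b)=\int_0^\infty\E\big(\kappa_r(a(0),b(r))+\kappa_r(b(0),a(r))\big)\,\dd r,
\qquad\kappa_r(\alpha,\beta):=\frac{\alpha\beta}{\alpha+\beta}\,e^{-\alpha r}.
\end{equation}
The kernel is positive and increasing in $\beta$. Put $m(t):=a(t)\wedge b(t)$.
Since $m(0)$ is one of $a(0)$ and $b(0)$,
\[\kappa_r(a(0),b(r))+\kappa_r(b(0),a(r))\ge\kappa_r(a(0),m(r))+\kappa_r(b(0),m(r))
\ge\kappa_r(m(0),m(r)).\]
Applying (\ref{kappa}) to the pair $(m,m)$, we conclude that
$\E(X_aX_b)\ge\frac12\E X_m^2\ge\frac12$. For $a(t):=\mu_{J(t)}$ and
$b(t):=\mu_{J(t+u)}$ we have $X(0)=\varrho X_a(0)$ and $X(u)=\varrho X_b(0)$.
Hence $c\ge-\frac12$, and $(v,c)$ lies in
\[\Gamma:=\left\{(v,c):|c|\le v\le1,\ c\ge-\tfrac12\right\},\]
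the quadrilateral with vertices $(0,0)$, $(1,1)$, $(1,-\frac12)$ and
$(\frac12,-\frac12)$.

\vb

\noindent$\rhd$\: {\it Sharpness.} Consider two schemes with $R\equiv1$ that
differ only in $\tau$, with sums $Y$ and $Y'$. Let $\cC$ be the set of all points
\[\left(\tfrac12(\VAR Y+\VAR Y'),\ \COV(Y,Y')\right)\]
that arise in this way. This set is convex. Indeed, given two pairs of schemes,
we can give their filtrations the same length by repeating the last
$\sigma$-algebra, and then select one of the pairs by an $\cF_1$-measurable coin
toss. All sums have mean $1$, so the variances and covariances mix linearly.

Appendix B shows that the closure of $\cC$ contains the four vertices of
$\Gamma$, and hence all of $\Gamma$. Appendix C shows that each point of $\cC$ is
a limit of pairs $(v,c)$, along balanced systems with $\mu_-\to\infty$. For these
systems the first term on the right of (\ref{totcov}), which is always positive,
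tends to zero. This gives our third main result.

\begin{theorem}\label{thmcov}
Consider Model {\sc ii}, and fix $\varrho>0$ and $u>0$. Over all balanced systems
with load $\varrho$, the closure of the set of pairs $(v,c)$ is $\Gamma$, and
\[\inf\COV(M(0),M(u))=-\tfrac12\varrho^2.\]
\end{theorem}

The background processes of Appendix C are cyclic. We do not know the infimum
over reversible ones.

\section{Numerical illustration}
Table \ref{tab} evaluates Corollary \ref{corvar} for $\varrho=10$. The last
column corresponds to the geometric distribution of Corollary~\ref{corcx}. In
Model {\sc i} the first column applies for every $d$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
number of states & 1 & 2 & 3 & 4 & 5 & unrestricted\\ \hline
$\sup\VAR M$ & 10 & 35 & 49.1 & 58.3 & 65.0 & 110\\
$\sup\PP(M=0)$ & 0.000045 & 0.037 & 0.052 & 0.060 & 0.066 & 0.091
\end{tabular}
\caption{\label{tab}Worst cases in Model {\sc ii} when every state has load $10$.}
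\end{table}

The worst cases require very different service rates. For a balanced system,
(\ref{kappa}) with $a=b$ and the bound
$\beta/(\alpha+\beta)\le\mu_+/(\mu_-+\mu_+)$ give
$v\le(\mu_+-\mu_-)/(\mu_++\mu_-)$. For two states, with $\theta:=q_{12}+q_{21}$,
the variance formula of \cite[Section 4.2]{FCLT} reduces to
\[v=\pi_1\pi_2\,\frac{\theta\,(\mu_1-\mu_2)^2}{(\mu_1+\mu_2)(\theta+\mu_1)(\theta+\mu_2)}.\]
Take $q_{12}=q_{21}=5$ and $\varrho=10$. The rates ${\bs\mu}=(2,1)$ mentioned in
the introduction give $\VAR M\approx10.6$. The rates ${\bs\mu}=(100,1)$ give
$\VAR M\approx30.0$, to be compared with the supremum $35$.

\section*{Appendix A}
In this appendix we prove Proposition \ref{propsep}. The matrices $E_k$ are
orthogonal projections in $L^2({\bs\pi})$, and $E_0$ has positive entries. Hence
$Q$ is reversible with respect to ${\bs\pi}$, and irreducible. The load of state
$i$ is $R(i)$ by construction.

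Put $E_{n+1}:=I$. If $f$ lies in the range of $E_{j+1}-E_j$, with $0\le j\le n$,
then $E_kf=0$ for $k\le j$ and $E_kf=f$ for $k>j$. Thus $Qf=-\gamma_jf$, where
$\gamma_j:=\sum_{k\le j}L^{2k+1}\sim L^{2j+1}$. It follows that
$\E\big(f(J(0))f(J(s))\big)=e^{-\gamma_j|s|}\|f\|^2$, with the norm of
$L^2({\bs\pi})$. For $S_\mu f:=\int_0^\infty\mu e^{-\mu s}f(J(-s))\,\dd s$,
integration gives
\[\E(S_\mu f)^2=\E\big(f(J(0))\,S_\mu f\big)=\frac{\mu}{\mu+\gamma_j}\|f\|^2,
\qquad\mbox{so that}\qquad
\E\big(S_\mu f-f(J(0))\big)^2=\frac{\gamma_j}{\mu+\gamma_j}\|f\|^2.\]
Take $\mu=L^{2k}$ and let $L\to\infty$. In mean square, $S_\mu f\to0$ if
$j\ge k$, and $S_\mu f-f(J(0))\to0$ if $j<k$. Constants are left unchanged by
$S_\mu$.

Now let $f_k:=R\,1\{\tau=k\}$, and decompose
$f_k=E_0f_k+\sum_{j=0}^n(E_{j+1}-E_j)f_k$. The components do not depend on $L$,
and the constant together with those with $j<k$ adds up to $E_kf_k$. Hence
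$S_{L^{2k}}f_k-(E_kf_k)(J(0))\to0$ in mean square. The proposition follows, since
$X(0)=\sum_kS_{L^{2k}}f_k$ and $Y=\sum_kE_kf_k$.

\section*{Appendix B}
Here we show that the vertices of $\Gamma$ lie in the closure of $\cC$. Take the
scheme (\ref{hazard}) with unit loads, and with the ${\bs h}$ that maximizes the
variance. By Section 5.2 this is given by $h_i=(1-v_{d-i})/2\in(0,1)$ for $i<d$.
Denote the random time of this scheme by $K$ and its sum by $H$, so that $\E H=1$
and $\VAR H=v_d$. Using the scheme twice gives $(v_d,v_d)\in\cC$. The cases $d=1$
and $d\to\infty$ yield the vertices $(0,0)$ and $(1,1)$.

For the other two vertices, let $\varepsilon_0,\ldots,\varepsilon_n$ be random
signs, independent of $K$, with $n\ge2$. The sign $\varepsilon_0$ is uniform, and
$\varepsilon_k=-\varepsilon_{k-1}$ with probability $1/k$, independently of the
earlier signs. Let $\eta$ be the last $k$ at which the sign changes; there is
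always a change at $k=1$. Define
\[\cF_k:=\sigma(\varepsilon_0,\ldots,\varepsilon_{k-1})\quad(1\le k\le n),\qquad
\cF_{n+j}:=\sigma(\varepsilon_0,\ldots,\varepsilon_n,K\wedge j)\quad(1\le j\le d).\]
For $s=\pm1$, let $\tau_s:=\eta$ if $\varepsilon_n=-s$, and $\tau_s:=n+K$ if
$\varepsilon_n=s$. For $k\le n$ we have
$\{\tau_s=k\}=\{\eta=k,\ \varepsilon_{k-1}=s\}$, and
\[\PP(\eta=k\,|\,\cF_k)=\frac1k\prod_{j=k+1}^n\Big(1-\frac1j\Big)=\frac1n.\]
The two sums are therefore
\[Y_s=\frac1n\sum_{j=0}^{n-1}1\{\varepsilon_j=s\}+H\,1\{\varepsilon_n=s\},\qquad s=\pm1.\]
For $0\le j<k$ and $k\ge2$ we have
$\E(\varepsilon_j\varepsilon_k)=\prod_{i=j+1}^k(1-2/i)=j(j-1)/(k(k-1))$. Hence
$m_k:=\sum_{j<k}\PP(\varepsilon_j\ne\varepsilon_k)$ equals $(k+1)/3$ for $k\ge2$,
while $m_1=1$. As $H$ has mean $1$ and is independent of the signs,
\[\E(Y_1Y_{-1})=\frac1{n^2}\sum_{k=1}^{n-1}m_k+\frac{m_n}{n}
=\frac{n+1}{6n}+\frac{n+1}{3n}=\frac{n+1}{2n}.\]
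Finally, $Y_1+Y_{-1}=1+H$ has variance $v_d$. It follows that
\[\left(\frac{v_d}{2}+\frac{n-1}{2n},\ -\frac{n-1}{2n}\right)\in\cC.\]
Let $n\to\infty$. The cases $d=1$ and $d\to\infty$ yield the vertices
$(\frac12,-\frac12)$ and $(1,-\frac12)$.

\section*{Appendix C}
It remains to approximate a given point of $\cC$ by a single system observed at
times $0$ and $u$. The idea is to let the background process alternate between
two patterns, each lasting $u$ time units.

The matrix $Q$ in (\ref{sep}) does not depend on $\tau$. Two schemes with random
times $\tau$ and $\tau'$ can thus share one background process $J$. Put
$a(t):=L^{2\tau(J(t))}$ and $b(t):=L^{2\tau'(J(t))}$. By Proposition
\ref{propsep}, the numbers
\[w_1:=\tfrac12\left(\E X_a^2+\E X_b^2\right),\qquad w_2:=\E(X_aX_b)\]
are such that $(w_1-1,w_2-1)$ converges to the given point as $L\to\infty$. We
may therefore fix $L$ and approximate $(w_1-1,w_2-1)$. Note that $a$ and $b$ take
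their values in a fixed finite subset of $[1,\infty)$.

By the ergodic theorem we can select a sample path of $J$, with finitely many
jumps in bounded intervals, along which the averages of $X_a^2$, $X_b^2$ and
$X_aX_b$ over $[0,T]$ converge to their expectations. For this path, let
$m=m_T$ be the $2T$-periodic step function with $m(t)=a(t)$ and $m(T+t)=b(t)$ for
$0\le t<T$. The integrands defining $X_m(t)$ and $X_a(t)$ agree for $s\le t$, and
so do those defining $X_m(T+t)$ and $X_b(t)$. Hence, for $0\le t<T$,
\[|X_m(t)-X_a(t)|+|X_m(T+t)-X_b(t)|\le Ce^{-t},\]
with $C$ independent of $T$. All these functions are bounded uniformly in $T$.
With $\Theta$ uniform on $[0,2T)$, it follows that, as $T\to\infty$,
\begin{equation}\label{per}
\E X_m(\Theta)^2\to w_1,\qquad\E\big(X_m(\Theta)X_m(\Theta+T)\big)\to w_2.
\end{equation}

Now fix $T$. Let $J_d$ be the stationary chain on the multiples of $2T/d$ in the
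circle ${\mathbb R}/2T{\mathbb Z}$ that moves one step forward at rate $d/(2T)$.
Give state $\theta$ the service rate $m(\theta)$ and the arrival rate
$\varrho\,m(\theta)$. This is a balanced system. Let $J_d(0)$ be $\Theta$ rounded
down to the grid. By the law of large numbers for the Poisson process,
$J_d(t)\to\Theta+t$ on the circle, in probability, for every $t\in{\mathbb R}$ as
$d\to\infty$. Almost surely $m$ is continuous at $\Theta+t$, so
$m(J_d(t))\to m(\Theta+t)$ in probability. By dominated convergence in
(\ref{defX}), the Poisson parameter $X(t)$ of this system converges in mean to
$\varrho X_m(\Theta+t)$. It is bounded uniformly in $d$, so
$\varrho^{-2}\,\E X(0)^2$ and $\varrho^{-2}\,\E(X(0)X(T))$ converge to the
left-hand sides in (\ref{per}).

Finally, multiply all transition, arrival and service rates by $T/u$. This leaves
the loads unchanged, turns the lag $T$ into the lag $u$, and makes
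$\mu_-\ge T/u$. Letting $T\to\infty$, with $d=d(T)$ large enough, we obtain
balanced systems for which $(v,c)\to(w_1-1,w_2-1)$ and $\mu_-\to\infty$, as
required.

\end{document}
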